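# Gaussian Approximation for Tensor Train Random Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor train random projection (TTRP) of Feng, Tang, He, Zhou and Liao multiplies a vector by a Kronecker product of $d$ independent random matrices, the $k$-th having $m_k$ rows. We couple its distortion on each individual input with a Gaussian variable of the same variance. The coupling error is governed by $\tau=\sum_k1/m_k$ and has optimal order, with constants independent of the input, its dimension and $d$. This gives matching upper and lower tail estimates out to order $\tau^{-1/2}$ standard deviations. They hold for every input and every sub-Gaussian entry distribution except the Rademacher one, for which a condition on the variance is needed. For Rademacher and Gaussian cores we obtain the dimension-free tail $\exp(-(1-O(\varepsilon))\varepsilon^2/(4\tau))$, with optimal constant $4$. We also show that on inputs whose unfoldings have large stable rank, TTRP needs only $(4+o(1))\varepsilon^{-2}\log(1/\delta)$ rows in total, like a dense Gaussian matrix.

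## 1 Introduction

Random projection reduces dimension while nearly preserving Euclidean distances [2]. A dense Gaussian $M\times N$ matrix preserves a given squared length within a factor $1\pm\varepsilon$, with probability $1-\delta$, once $M$ is about $4\varepsilon^{-2}\log(1/\delta)$. This number of rows is asymptotically optimal [3], but the matrix is expensive to store and apply.

Feng et al. [1] reduce the cost by taking $R=R_1\otimes\cdots\otimes R_d$, with independent cores $R_k\in\mathbb R^{m_k\times n_k}$, $M=\prod m_k$ and $N=\prod n_k$. For a unit vector $x$, let $Z=|Rx|^2/M$. They show that $\mathbb EZ=1$, and their main theorem is
$$\operatorname{Var}Z\le M^{-1}\big(\Delta+n(m+2)-3\big)^dN\max_i|x(i)|^4-1,\tag{1}$$
where $\Delta$ is the fourth moment of an entry, $m=\max m_k$ and $n=\max n_k$. Hypercontractivity then gives tails of the form $\exp(-ct^{1/d})$ at $t$ standard deviations. Their resulting inequality depends on $N$, and they leave a tight dimension-free version open.

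Two lines of work bear on this question. The first concerns the worst input. Iterating a fourth-moment lemma of Rakhshan and Rabusseau [4] gives $\operatorname{Var}Z\le\prod_k(1+2/m_k)-1$ for Rademacher cores. The moment method of Ahle et al. [5] shows that $\min_km_k\ge Cd\varepsilon^{-2}\log(1/\delta)$ suffices for distortion $\varepsilon$. Related embedding results are proved by Iwen et al. [6] and by Cazeaux, Dupuy and Figueroa Justiniano [7]. The latter also give a one-sided bound that improves with the entanglement of the input.

The second line treats a given input at a fixed order $d$. Building on Latała [8], Bamberger, Krahmer and Ward [9] estimate all moments of quadratic forms in random tensors, and $Z$ is such a form. Fang and Koike [10] prove moderate deviation theorems for chaoses. The constants in these results depend on the order.

This paper treats each input separately, uniformly in $d$, and identifies the leading constant in the tail. It has three parts.

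- First, we replace (1) by an identity and find its exact maximum (Theorem 1). This step is an elementary second-moment computation.
- Second, we prove a moment inequality in which a set of modes is charged for its number of *intervals*, whereas hypercontractivity charges for its cardinality (Theorem 2).
- Third, and mainly, we prove the Gaussian coupling (Theorem 3) and deduce two-sided tail estimates (Corollary 1).

We reveal one mode at a time, as in [5, 11]. The additional ingredient is Lemma 3, which shows that the purities of the partially projected tensor control their own fluctuations.

Section 2 contains notation and basic estimates. Section 3 proves the theorems. Section 4 discusses TT-ranks, core distributions and the comparison with dense projections, and Section 5 concludes. One computation is deferred to Appendix A.

## 2 Tensor format and basic estimates

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L_q$ norm of a random variable. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$.

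All core entries are independent copies of a sub-Gaussian variable with mean zero, variance one and fourth moment $\Delta$. Thus $\Delta\ge1$, with equality only in the Rademacher case. **Unless stated otherwise, the constants $C,c>0$ depend only on this distribution.** They may change from line to line.

### 2.1 Unfoldings and purities

View $x$ as an $n_1\times\cdots\times n_d$ tensor. For $S\subseteq[d]=\{1,\dots,d\}$, let $X_S$ be the unfolding whose rows are indexed by the modes in $S$. Put
$$\rho_S=X_SX_S^T,\qquad P(S)=\|\rho_S\|_F^2,\qquad m_S=\prod_{k\in S}m_k.$$
We call $P(S)$ the *purity* of $S$. If $|x|=1$, then $P(S)\le\|X_S\|_{\rm op}^2\le1$. So $P(S)$ is at most the reciprocal of the stable rank of $X_S$.

### 2.2 Moment inequalities

The first lemma collects standard devices; compare [12] and [9, Lemma 3.7].

**Lemma 1.** *Let $p\ge2$ be even.*

*(i) If $\mathbb EY=0$ and $\|Y\|_q\le\sqrt q\,u$ for $2\le q\le p$, then $\|a+Y\|_p^2\le a^2+8epu^2$ for all real $a$. If martingale differences $Y_k$ satisfy this hypothesis conditionally on the past, with predictable $u_k$, then*
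$$\Big\|\sum_k Y_k\Big\|_p^2\le8ep\sum_k\|u_k\|_p^2.$$

*(ii) If $F\ge0$, $\mu,\zeta\ge0$, $q\ge2$ and $\|F^2-\mu^2\|_q\le C(\zeta\mu+\zeta^2)$, then $\|F-\mu\|_q\le C'\zeta$.*

*(iii) If $F\ge0$, $\mu=\|F\|_2$ and $\|F^2-\mu^2\|_q\le C(\sqrt q\,u\mu+qu^2)$ for $2\le q\le p$, then $\|F\|_p^2\le\mu^2+C'pu^2$.*

*Proof.* (i) Let $p=2h$ and let $Y'$ be an independent copy of $Y$. We have $\binom{2h}{2j}\le\binom hjp^j/j!$ and $j^j\le e^jj!$. By Jensen's inequality,
$$\mathbb E(a+Y)^p\le\mathbb E(a+Y-Y')^p\le\sum_{j=0}^h\binom{2h}{2j}a^{2h-2j}(8ju^2)^j\le(a^2+8epu^2)^h.$$
For martingales, apply this conditionally at each step and use the triangle inequality in $L_{p/2}$.

(ii) If $\mu>\zeta$, use $|F-\mu|\le|F^2-\mu^2|/\mu$. Otherwise use $|F-\mu|^2\le|F^2-\mu^2|$.

(iii) By (ii), $\|F-\mathbb EF\|_q\le C'\sqrt q\,u$. Apply (i) with $a=\mathbb EF\le\mu$. ∎

For a tensor $\mathcal T$ of order $\ell$ and a partition $\mathcal J$ of $[\ell]$, let $\|\mathcal T\|_{\mathcal J}$ be the supremum of its pairing with products of tensors of Frobenius norm one, one on each block of $\mathcal J$.

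**Proposition 1** (Adamczak–Wolff [13, Theorem 1.4]). *If $Q$ is a polynomial of degree at most four in the core entries and $q\ge2$, then*
$$\|Q-\mathbb EQ\|_q\le C\sum_{\ell=1}^4\sum_{\mathcal J}q^{|\mathcal J|/2}\|\mathbb E\mathbf D^\ell Q\|_{\mathcal J}.$$
*Here $\mathbf D^\ell Q$ is the tensor of derivatives of order $\ell$, and $\mathcal J$ ranges over the partitions of $[\ell]$.*

The quadratic case is the Hanson–Wright inequality: for a vector $\xi$ of independent entries,
$$\|\xi^TB\xi-\operatorname{tr}B\|_q\le C(\sqrt q\|B\|_F+q\|B\|_{\rm op}).$$

### 2.3 Contracting one mode

In this subsection $R$ is a single $m\times n$ core. Put $W=R^TR/m$ and $\omega_q=\sqrt{q/m}+q/m$.

Let $\Psi$ be a linear map from symmetric $n\times n$ matrices to a real Hilbert space. Define
$$h_{jl}=\Psi\big(\tfrac12(e_je_l^T+e_le_j^T)\big),\qquad\Gamma_{jl}=\sum_t\langle h_{jt},h_{lt}\rangle,\qquad Q=\|\Psi(W)\|^2,\qquad\mu=(\mathbb EQ)^{1/2}.$$
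Expanding the square gives
$$\mu^2=\|\Psi(I)\|^2+\frac1m\Big(2\sum_{j\ne l}\|h_{jl}\|^2+(\Delta-1)\sum_j\|h_{jj}\|^2\Big).\tag{2}$$

**Lemma 2.** *Suppose that $\|\Psi(A)\|\le\lambda\|A\|_F$ for all symmetric $A$, and that $\sum_j\|h_{jj}\|^2\le\lambda^2$. Then $\|\Gamma\|_F\le\operatorname{tr}\Gamma\le m\mu^2+\lambda^2$, and for $q\ge2$,*
$$\|Q-\mu^2\|_q\le C\big(\omega_q\lambda\mu+\omega_q^2\lambda^2+\omega_q\|\Gamma\|_F/m\big).$$

The first assertion follows from (2) and $\Gamma\succeq0$. The second is proved in Appendix A.

Now let $X_1,\dots,X_n$ be matrices of equal size. For symmetric $A$, put
$$\Lambda(A)=\sum_{j,l}A_{jl}X_jX_l^T,\qquad a=\Big\|\sum_jX_jX_j^T\Big\|_F,\qquad b=\Big\|\sum_jX_j^TX_j\Big\|_F.$$

**Lemma 3.** *Let $\lambda=\min(a,b)$.*

*(i) $\|\Lambda(A)\|_F\le\lambda\|A\|_F$ and $\sum_j\|X_jX_j^T\|_F^2\le\lambda^2$.*

*(ii) $-\lambda^2/m\le\mathbb E\|\Lambda(W)\|_F^2-a^2-b^2/m\le\Delta\lambda^2/m$.*

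*(iii) For even $p\ge2$ and $\theta=p/m+(p/m)^2$,*
$$\big\|\,\|\Lambda(W)\|_F\big\|_p^2\le a^2+b^2/m+C\theta\min(a^2,b^2).$$

*Proof.* Expanding the traces gives
$$a^2=\sum_{j,l}\|X_j^TX_l\|_F^2,\qquad b^2=\sum_{j,l}\|X_lX_j^T\|_F^2.\tag{3}$$

(i) Both sums in (3) have diagonal part $\delta_0=\sum_j\|X_jX_j^T\|_F^2$, so $\delta_0\le\lambda^2$. Cauchy–Schwarz gives $\|\Lambda(A)\|_F\le b\|A\|_F$.

The map $\Lambda$ preserves positive semidefiniteness. Hence both matrices $\|A\|_{\rm op}\Lambda(I)\pm\Lambda(A)$ are positive semidefinite, and their inner product is nonnegative. This says that $\|\Lambda(A)\|_F\le a\|A\|_{\rm op}\le a\|A\|_F$.

(ii) By (2) and (3), the middle expression equals $(c_0+(\Delta-2)\delta_0)/m$, where
$$c_0=\sum_{j\ne l}\operatorname{tr}\big[(X_lX_j^T)^2\big]=\sum_{j\ne l}\operatorname{tr}\big[(X_j^TX_l)^2\big].$$
By (3), $|c_0|\le\lambda^2-\delta_0$. Both bounds follow, since $\Delta\ge1$.

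(iii) Take $\Psi=\Lambda$ in Lemma 2. Set $\Theta=\sum_tX_t^TX_t$ and $\Gamma'_{jl}=\operatorname{tr}(X_j\Theta X_l^T)$. Symmetrization contracts the Frobenius norm, so
$$y^T\Gamma y\le\sum_t\Big\|\sum_jy_jX_jX_t^T\Big\|_F^2=y^T\Gamma'y .$$
Transposing all the $X_j$ exchanges $a$ and $b$. Thus (i) gives, for symmetric $A$,
$$\langle A,\Gamma'\rangle=\Big\langle\Theta,\sum_{j,l}A_{jl}X_j^TX_l\Big\rangle\le b\lambda\|A\|_F.$$
It follows that $\|\Gamma\|_F\le\|\Gamma'\|_F\le b\lambda$.

By (ii), $b/\sqrt m\le\mu+\lambda/\sqrt m\le\mu+\omega_q\lambda$. Lemma 2 therefore yields
$$\|Q-\mu^2\|_q\le C(\omega_q\lambda\mu+\omega_q^2\lambda^2).$$
For $q\le p$ we have $\omega_q\le\sqrt q\sqrt{2\theta/p}$. Lemma 1(iii) now gives $\|Q^{1/2}\|_p^2\le\mu^2+C\theta\lambda^2$. Conclude with (ii) and $\theta\ge1/m$. ∎

The coefficients of $a^2$ and $b^2/m$ in (iii) are exactly one. This allows the estimate to be iterated $d$ times.

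## 3 Tensor train random projection

**Definition 1** ([1]). The TTRP is the map $f_{TTRP}(x)=M^{-1/2}(R_1\otimes\cdots\otimes R_d)x$.

Fix a unit vector $x$ and put
$$Z=|f_{TTRP}(x)|^2,\qquad\sigma^2=\operatorname{Var}Z,\qquad\tau=\sum_{k=1}^d\frac1{m_k},\qquad s^2=\sum_{S\ne\emptyset}\frac{P(S)}{m_S}\le e^\tau-1.$$
Write $s^2=\sum_ks_k^2$, where $s_k^2$ collects the sets $S$ with $\max S=k$. On square matrices, define
$$\mathcal K(A)=A+A^T+(\Delta-3)\operatorname{diag}A.$$
Its eigenvalues are $0$, $2$ and $\Delta-1$, on the antisymmetric, the symmetric off-diagonal and the diagonal matrices respectively. For $W_k=R_k^TR_k/m_k$,
$$\mathbb E\langle A,W_k-I\rangle\langle B,W_k-I\rangle=\langle A,\mathcal KB\rangle/m_k.\tag{4}$$

Let $x^{(k)}$ be the result of applying $R_j/\sqrt{m_j}$ to mode $j$ of $x$ for all $j\le k$. Let $P_k(T)$ be its purities and $Z_k=|x^{(k)}|^2$. Write $\mathbb E_k$ for conditional expectation given the first $k$ cores, and put $B_k=\rho_{\{k\}}(x^{(k-1)})$. Then $Z-1$ is the sum of the martingale differences
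$$D_k=Z_k-Z_{k-1}=\langle B_k,W_k-I\rangle.$$
Their conditional variances are
$$v_k^2=\mathbb E_{k-1}D_k^2=\langle B_k,\mathcal KB_k\rangle/m_k.$$
Put $\sigma_k^2=\mathbb Ev_k^2$, so that $\sigma^2=\sum_k\sigma_k^2$. Note that $\|B_k\|_F^2=P_{k-1}(\{k\})$.

For $T\subseteq\{k+1,\dots,d\}$, let $X_j$ be the $T$-unfolding of the $j$-th slice of $x^{(k-1)}$ along mode $k$. In the notation of Lemma 3,
$$P_k(T)=\|\Lambda(W_k)\|_F^2,\qquad a^2=P_{k-1}(T),\qquad b^2=P_{k-1}(T\cup\{k\}).\tag{5}$$

We begin with the variance. Like (1), the next theorem needs only $\Delta<\infty$.

**Theorem 1.** *For every unit vector $x$,*
$$\sigma^2=\sum_{S\ne\emptyset}\frac{\langle\rho_S,\mathcal K^{\otimes S}\rho_S\rangle}{m_S}\le\prod_{k=1}^d\Big(1+\frac{c_k}{m_k}\Big)-1,\qquad c_k=\max\Big\{\Delta-1,\;2+\frac{\Delta-3}{n_k}\Big\}.\tag{6}$$
*The upper bound is attained. If $\tau\le1/2$, then*
$$\min(2,\Delta-1)(1-\tau)\,s^2\le\sigma^2\le\max(2,\Delta-1)e^{\Delta\tau}s^2.\tag{7}$$

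*Proof.* We have
$$Z-1=\sum_{S\ne\emptyset}\Big\langle\rho_S,\bigotimes_{k\in S}(W_k-I)\Big\rangle.$$
The summands are orthogonal in $L_2$, so (4) gives the identity.

The convex function $\langle B,\mathcal KB\rangle$ attains its maximum over positive semidefinite matrices of trace one at some $uu^T$. Its value there is $2+(\Delta-3)\sum_ju(j)^4$, whose maximum is $c_k$. Since $\operatorname{tr}B_k=Z_{k-1}$, we get
$$\mathbb E_{k-1}Z_k^2\le(1+c_k/m_k)Z_{k-1}^2.$$
Equality holds at every step when $x$ is a Kronecker product of maximizers. This proves (6).

Finally, iterate Lemma 3(ii) using (5) and $\lambda\le a$. This places $\mathbb E\|B_k\|_F^2/m_k$ between $\prod_j(1-1/m_j)s_k^2$ and $\prod_j(1+\Delta/m_j)s_k^2$. The eigenvalues of $\mathcal K$ on symmetric matrices then give (7). ∎

The next theorem places no restriction on the $m_k$. For even $p$ and a sufficiently large constant $C_0$, put
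$$\theta_k=\frac p{m_k}+\frac{p^2}{m_k^2},\qquad\alpha_k=1+C_0\theta_k,\qquad\beta_k=C_0p\Big(1+\frac p{m_k}\Big),$$
$$w(S)=\prod_{k\in S,\;k+1\notin S}\beta_k\prod_{k\notin S,\;k+1\in S}\alpha_k,$$
where both products are over $k\in[d]$.

**Theorem 2.** *For every unit vector $x$ and every even $p\ge2$,*
$$\|Z-1\|_p^2\le\min\Big\{Cp\,e^{Cp\tau}s^2,\ \sum_{S\ne\emptyset}\frac{w(S)P(S)}{m_S}\Big\}.$$

*Proof.* Let $V_k(T)=\|P_k(T)\|_{p/2}$. Conditionally on the past, Hanson–Wright bounds the $L_q$ norm of $D_k$ by $C(\sqrt{q/m_k}+q/m_k)\|B_k\|_F$. Lemma 1(i) gives
$$\|Z_l-1\|_p^2\le\sum_{k\le l}\beta_kV_{k-1}(\{k\})/m_k\qquad(l\le d).\tag{8}$$
Apply Lemma 3(iii) conditionally to (5), bound the minimum by either of its terms, and take $L_{p/2}$ norms. We obtain both
$$V_k(T)\le\alpha_kV_{k-1}(T)+V_{k-1}(T\cup\{k\})/m_k,\tag{9}$$
$$V_k(T)\le V_{k-1}(T)+\beta_kV_{k-1}(T\cup\{k\})/m_k.\tag{10}$$
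The recursion ends at $V_0(S)=P(S)$. Using (9) at every step, together with $\alpha_j\le e^{Cp/m_j}$, gives
$$V_{k-1}(\{k\})/m_k\le e^{Cp\tau}s_k^2.\tag{11}$$
Alternatively, expand $V_j(T)$ by (9) when $j+1\in T$ and by (10) otherwise. A factor $\alpha_j$ or $\beta_j$ then appears exactly when membership in $S$ changes between $j$ and $j+1$. Hence
$$\beta_kV_{k-1}(\{k\})/m_k\le\sum_{\max S=k}w(S)P(S)/m_S.\tag{12}$$
Substitute (11) or (12) into (8), noting that $\beta_k\le C_0pe^{p\tau}$. ∎

For the Gaussian approximation we use Cramér's theorem in uniform form.

**Proposition 2** ([14, Lemma 2.3 and Theorem 3.1]). *Let $Y=m^{-1/2}\sum_{i\le m}Y_i$, where the $Y_i$ are i.i.d. with mean zero, variance one and $\|Y_i\|_q\le Kq$ for all $q\ge2$. With constants depending only on $K$, for $m\ge C$ and $0\le z\le c\sqrt m$,*
$$\big|\log\big(\mathbb P(Y\ge z)/\bar\Phi(z)\big)\big|\le C(1+z)^3/\sqrt m.\tag{13}$$

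The following consequence is the classical quantile coupling; see [15].

**Lemma 4.** *In this setting, realize $Y$ as $H^{-1}(\Phi(g))$, where $H$ is its distribution function and $g$ is standard normal. Then $\|Y-g\|_q\le Cq/\sqrt m$ for $2\le q\le2m$, with $C$ depending only on $K$.*

*Proof.* Bernstein's inequality gives $\|Y\|_{2q}\le C\sqrt q$, which settles bounded $m$. For large $m$, (13) extends to $-1\le z\le0$, with $|z|$ on the right, by applying it to $-Y$ and taking complements.

Let $0\le t\le c'\sqrt m$ and $h=C'(1+t^2)/\sqrt m$. Choose $C'$ large, and then $c'$ small and $m$ large, so that $h\le(1+t)/2$. On $[t-h,t+h]$ the slope of $-\log\bar\Phi$ is at least $c(1+t)$. Hence (13) gives
$$\mathbb P(Y\ge t+h)<\bar\Phi(t)<\mathbb P(Y\ge t-h).$$
The same holds for $-Y$. Therefore $|Y-g|\le C'(1+g^2)/\sqrt m$ on the event $\{|g|\le c'\sqrt m\}$.

By Cauchy–Schwarz, the complementary event contributes at most $C\sqrt q\,e^{-cm/q}\le Cq/\sqrt m$ to the $L_q$ norm. ∎

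We can now prove the main result.

**Theorem 3.** *For every unit vector $x$ there is a standard normal variable $g$, on an enlarged probability space, such that*
$$\big\|\,|f_{TTRP}(x)|^2-1-\sigma g\,\big\|_p\le Cp\sqrt\tau\,s\qquad\text{for all }2\le p\le1/\tau.\tag{14}$$
*If the entries are not Rademacher, $s$ may be replaced by $\sigma$.*

*Proof.* The last assertion follows from (14) and (7). By rounding up, we may assume that $p$ is even and $p\tau\le2$. In particular $p\le2m_k$ for all $k$. Inequality (11), with $2p$ in place of $p$, gives
$$\big\|\,\|B_k\|_F/\sqrt{m_k}\big\|_{2p}\le Cs_k,\qquad\|v_k\|_{2p}\le Cs_k.\tag{15}$$

*Step 1: coupling the increments.* We use a conditional quantile transform, as in [16]. Let $H_k$ be the distribution function of $D_k$ given the past. Adjoin an independent uniform variable $U_k$ at step $k$, and set
$$g_k=\Phi^{-1}\big((1-U_k)H_k(D_k-)+U_kH_k(D_k)\big).$$
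Then $g_k$ is standard normal and independent of the past, and $D_k=H_k^{-1}(\Phi(g_k))$.

Given the past, $D_k$ is the average of $m_k$ independent copies of $\xi^TB_k\xi-\operatorname{tr}B_k$. We claim that the $L_q$ norm of this variable is at most $Cq$ times its standard deviation $\langle B_k,\mathcal KB_k\rangle^{1/2}$. If $\Delta>1$, this follows from Hanson–Wright and the eigenvalues of $\mathcal K$. If $\Delta=1$, the diagonal of $B_k$ cancels, and we apply Hanson–Wright to the off-diagonal part.

Lemma 4 therefore gives
$$\big(\mathbb E_{k-1}|D_k-v_kg_k|^q\big)^{1/q}\le Cqv_k/\sqrt{m_k}\qquad(2\le q\le2m_k).\tag{16}$$
This also holds when $v_k=0$, and it does not require a bound on $\tau$. By Lemma 1(i) and (15),
$$\Big\|\sum_k(D_k-v_kg_k)\Big\|_p^2\le Cp^2\sum_ks_k^2/m_k\le Cp^2\tau s^2.\tag{17}$$

*Step 2: the conditional variances are nearly deterministic.* Fix $k$ and put $\zeta=\sqrt{p\tau}\,s_k$. We show that
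$$\|v_k-\sigma_k\|_p\le C\zeta.\tag{18}$$
For $0\le j<k$, define
$$A_j=(\mathbb E_jv_k^2)^{1/2},\qquad F_j=\big(\mathbb E_j\|B_k\|_F^2/m_k\big)^{1/2}.$$
Then $A_0=\sigma_k$, $A_{k-1}=v_k$ and $A_j\le CF_j$. By (15) and Jensen's inequality, $\|F_j\|_{2p}\le Cs_k$.

Let $1\le j<k$ and fix the first $j-1$ cores. Operations on different modes commute. So $B_k=\Lambda(W_j)$ for a map $\Lambda$ of the type in Lemma 3, which depends on $R_{j+1},\dots,R_{k-1}$ but not on $R_j$.

Regard $\Psi=\mathcal K^{1/2}\Lambda/\sqrt{m_k}$ as a map into the Hilbert space of square-integrable matrix-valued functions of those later cores. Then $A_j^2=\|\Psi(W_j)\|^2$, and its mean over $R_j$ is $A_{j-1}^2$. Since $\mathbb EW_j=I$, Jensen's inequality gives
$$\mathbb E_{j-1}\|\Lambda(I)\|_F^2/m_k\le F_{j-1}^2.$$
By Lemma 3(i), the hypotheses of Lemma 2 thus hold with $\lambda=CF_{j-1}$. Use both assertions of that lemma and $A_{j-1}\le CF_{j-1}$. For $2\le q\le2p$ this gives
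$$\big(\mathbb E_{j-1}|A_j^2-A_{j-1}^2|^q\big)^{1/q}\le C\Big(\sqrt{\frac q{m_j}}\,F_{j-1}A_{j-1}+\frac q{m_j}F_{j-1}^2\Big).\tag{19}$$

We use (19) twice. First, Lemma 1(iii) gives
$$(\mathbb E_{j-1}A_j^{2p})^{1/p}\le A_{j-1}^2+C(p/m_j)F_{j-1}^2.$$
Taking $L_p$ norms and iterating, we get $\|A_j\|_{2p}^2\le\sigma_k^2+C\zeta^2$.

Second, $(A_j^2)_j$ is a martingale. Lemma 1(i), (19) and Hölder's inequality give
$$\|v_k^2-\sigma_k^2\|_p^2\le C\sum_{j<k}\Big[\frac p{m_j}s_k^2(\sigma_k^2+\zeta^2)+\frac{p^2}{m_j^2}s_k^4\Big]\le C(\zeta\sigma_k+\zeta^2)^2.$$
Lemma 1(ii) proves (18).

*Step 3: summation.* The variables $(v_k-\sigma_k)g_k$ are martingale differences. By Lemma 1(i) and (18),
$$\Big\|\sum_k(v_k-\sigma_k)g_k\Big\|_p^2\le Cp\sum_kp\tau s_k^2=Cp^2\tau s^2.$$
The $g_k$ are independent, so $\sum_k\sigma_kg_k=\sigma g$ for a standard normal $g$, which does not depend on $p$. Together with (17), this proves (14). ∎

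We pass from the coupling to tail probabilities by the smoothing argument of Fang and Koike [10].

**Corollary 1.** *Let $x$ be a unit vector.*

*(a) Suppose that $\tau\le1/2$ and $\sigma>0$, and put $\eta=\sqrt\tau\,s/\sigma$. For $t\ge0$ with $(1+t)\eta\le c$, and for either sign,*
$$\left|\log\frac{\mathbb P(\pm(Z-1)\ge t\sigma)}{\bar\Phi(t)}\right|\le C\eta(1+t)\Big(t^2+\log\frac1\eta\Big).$$
*If the entries are not Rademacher, then $c\sqrt\tau\le\eta\le C\sqrt\tau$ for every $x$.*

*(b) For $2\le t\le\tau^{-1/2}$,*
$$\mathbb P\big(|Z-1|>t\sigma+Ct^2\sqrt\tau\,s\big)\le2e^{-t^2/2}.$$

*(c) If $\Delta\le3$ and $0<\varepsilon\le c$, then*
$$\mathbb P(|Z-1|>\varepsilon)\le e^2\exp\Big(-(1-C\varepsilon)\frac{\varepsilon^2}{4\tau}\Big).$$

*Proof.* By (14) and Markov's inequality,
$$\mathbb P\big(|Z-1-\sigma g|>C_1p\sqrt\tau\,s\big)\le e^{-p}\qquad(2\le p\le1/\tau).\tag{20}$$

(a) Inequality (7) gives the last assertion, and it gives $\tau\le C\eta^2$ for every entry distribution. Take $p=t^2+\log(1/\eta)$ and $h=C_1p\eta$. If $c$ is small, then $2\le p\le1/\tau$ and $h\le(1+t)/10$. Consequently $e^{-p}=\eta e^{-t^2}\le C\eta\,\bar\Phi(t+h)$. Now (20) gives
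$$(1-C\eta)\bar\Phi(t+h)\le\mathbb P(\pm(Z-1)\ge t\sigma)\le(1+C\eta)\bar\Phi(t-h).$$
Conclude with $|(\log\bar\Phi)'(z)|\le1+|z|$.

(b) Take $p=t^2/2$ in (20), and use $\mathbb P(|g|>t)\le e^{-t^2/2}$.

(c) Put $t=(1-C_2\varepsilon)\varepsilon/\sqrt{2\tau}$. It suffices to bound the probability by $e^{2-t^2/2}$, which is trivial if $t<2$. Otherwise $\tau\le\varepsilon^2/8$. By (6), $\sigma^2\le e^{2\tau}-1$, and we also have $s^2\le e^\tau-1$. The threshold in (b) is thus at most $\varepsilon-C_2\varepsilon^2+C\varepsilon^2$. This is at most $\varepsilon$ for large $C_2$. ∎

Suppose $\tau\to0$ and $\sigma\ge cs$; the latter is automatic unless the entries are Rademacher. Then the tail ratio in (a) tends to one for $t=o(\tau^{-1/6})$. If $t\to\infty$ with $t=o(\tau^{-1/2})$, each tail equals $\exp(-(1+o(1))t^2/2)$. Both statements are uniform in $x$, $N$ and $d$. For Gaussian cores, (7) also identifies the scale as $\sigma^2=(2+O(\tau))s^2$.

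## 4 Consequences and examples

### 4.1 Higher TT-ranks

The rank-$r$ map of [1, Section 4.1] has i.i.d. cores of size $r_{k-1}\times m_k\times n_k\times r_k$, with $r_0=r_d=1$ and all other ranks equal to $r$. Its overall normalization is $(Mr^{d-1})^{-1/2}$.

Reshape core $k$ into an $m_k\times r_{k-1}n_kr_k$ matrix. The rank-$r$ image of $x$ is then exactly the rank-one image of the unit vector
$$\tilde x=x\otimes\bigotimes_{k=1}^{d-1}\Big(r^{-1/2}\sum_{i=1}^re_i\otimes e_i\Big),$$
where the two indices of the $k$-th factor are assigned to modes $k$ and $k+1$.

Let $\partial(S)$ count the $k\in[d-1]$ for which exactly one of $k,k+1$ lies in $S$. Purities multiply under tensor products, so the purities of $\tilde x$ are
$$\tilde P(S)=r^{-\partial(S)}P(S).\tag{21}$$
Our constants do not depend on the input or on the mode sizes. Theorems 2 and 3 and Corollary 1 therefore hold for every TT-rank, with $\tilde P$ in place of $P$.

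### 4.2 Core distributions and sharpness

The eigenspaces of $\mathcal K$ do not depend on $\Delta$, and its eigenvalues are nonnegative and nondecreasing in $\Delta$. By (6), Rademacher entries minimize the variance itself, for every input. In [1] they were shown to minimize the upper bound (1).

*The rate in (14) is optimal for every $d$.* Take Gaussian cores, a Kronecker product input and $\tau\le1/4$. Then $Z$ is a product of independent variables $\chi^2_{m_k}/m_k$. With $A=\prod(1+2/m_k)$ and $B=\prod(1+4/m_k)$,
$$\mathbb E(Z-1)^3=(A-1)(B-1)+(B-1)-2(A-1)\ge8\tau^2.$$
On the other hand $\mathbb Eg^3=0$, and $Z-1$ and $\sigma g$ have $L_3$ norms at most $C\sqrt\tau$. By Hölder's inequality, every coupling satisfies
$$\|Z-1-\sigma g\|_3\ge c\tau\ge c'\sqrt\tau\,s.$$

*The range in (a) and the constant in (c) are optimal.* In the same example $\sigma^2\sim2\tau$ as $\tau\to0$. Since $Z\ge0$, the lower tail vanishes for $t>1/\sigma$, so the range in (a) has the right order. Taking $t=\varepsilon/\sigma$ in (a), with $\varepsilon\to0$ and $\varepsilon^2/\tau\to\infty$, shows that the constant $4$ in (c) cannot be reduced.

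For Rademacher cores, use the vector with all entries $N^{-1/2}$. It attains (6) with $c_k=2-2/n_k$, and gives the same conclusions as $\min_kn_k\to\infty$.

*The Rademacher exception is necessary.* For Rademacher cores and $x=(e_1^{\otimes d}+e_2^{\otimes d})/\sqrt2$,
$$Z-1=\prod_kW_k(1,2),\qquad\sigma^2=1/M.$$
For fixed $d\ge2$ and $\min_km_k\to\infty$, the variable $(Z-1)/\sigma$ converges in law to a product of $d$ independent standard normals. So $s$ cannot be replaced by $\sigma$ in (14).

Now take $d=2$ and $m_1=m_2=m$. For $p\le m$ we have $\|Z-1\|_p\ge cp/m$, while $\sigma\|g\|_p\le\sqrt p/m$ and $\sqrt\tau\,s\le2/m$. Thus the linear growth in $p$ in (14) cannot be improved either.

### 4.3 Comparison with Gaussian RP

For Gaussian cores and a Kronecker product input, (6) gives $\sigma^2\ge2\tau\ge2dM^{-1/d}$. Even $\sigma\le\varepsilon$ then requires $M\ge(2d/\varepsilon^2)^d$. Theorem 2 removes this exponential cost when the unfoldings have large stable rank.

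**Corollary 2.** *Let $\Delta\le3$, let $\varepsilon,\delta,\gamma\in(0,1)$, and put $\ell=\lceil\log(2/\delta)\rceil$. Suppose that the unit vector $x$ satisfies $P(S)\le r^{-\partial(S)}$ for all $S$, and that*
$$r\ge C_\gamma d\varepsilon^{-2}\ell^2,\qquad m_d\ge C_\gamma\ell,\qquad M\ge(4+\gamma)\varepsilon^{-2}\ell,$$
*where $C_\gamma$ depends only on $\gamma$ and the entry distribution. Then $\mathbb P(|Z-1|>\varepsilon)\le\delta$. The sizes $m_1,\dots,m_{d-1}$ are otherwise arbitrary.*

*Proof.* Take $p=2\ell$. All $\alpha_k$ and $\beta_k$ are at most $Cp^2$. Put
$$\kappa=(1+Cp^2/r)^{d-1}-1\le C'\varepsilon^2/C_\gamma .$$
A set $S$ is determined by whether it contains $d$ and by the positions counted in $\partial(S)$. Summing over these positions in (8) and (12), and treating $S=[d]$ separately, gives
$$\|Z_{d-1}-1\|_p^2\le\kappa,\qquad\|v_d\|_p^2\le\frac{2V_{d-1}(\{d\})}{m_d}\le\frac2M+\frac{2\kappa}{m_d}.$$
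By (16), $\|D_d\|_p\le\|v_d\|_p(\|g\|_p+Cp/\sqrt{m_d})$. Since $m_d\ge p$,
$$\|Z-1\|_p\le\sqrt{2/M}\,\|g\|_p\big(1+C\sqrt{p/m_d}\big)+C\sqrt\kappa.$$
We have $\|g\|_p^p\le\sqrt2\,(p/e)^{p/2}$. For large $C_\gamma$, the right side is therefore at most $2^{1/(2p)}e^{-1/2}\varepsilon$. Markov's inequality bounds the failure probability by $\sqrt2\,e^{-\ell}\le\delta$. ∎

The hypothesis on $x$ holds whenever each $X_S$ has stable rank at least $r^{\partial(S)}$. By (21), it also holds for every input of the rank-$r$ map.

## 5 Conclusion

When $\tau=\sum_k1/m_k$ is small, the distortion of TTRP on each input is Gaussian up to an error of optimal order, uniformly in the dimension and the tensor order. This gives the tight dimension-free concentration inequality asked for in [1], including its leading constant, together with matching lower bounds for individual inputs.

When $\tau$ is large, Theorem 2 still gives upper bounds, and these reach the dimension of a dense Gaussian projection on inputs of large stable rank. We do not determine the distribution of the distortion in that regime, and we do not claim that the condition on $r$ in Corollary 2 is optimal.

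## Appendix A Proof of Lemma 2

List the entries of $R$ in a vector $\xi\in\mathbb R^{mn}$. Here the letters $a,b,c,e$ denote index pairs $(i,j)$. Define
$$\hat h_{(i,j),(i',l)}=\mathbf 1_{i=i'}\,h_{jl}/m,\qquad\hat h(y,z)=\sum_{a,b}y_az_b\hat h_{ab},\qquad G_{ab}=\sum_c\langle\hat h_{ac},\hat h_{bc}\rangle.$$
Then $Q=\|\hat h(\xi,\xi)\|^2$ and $G=I_m\otimes\Gamma/m^2$. Put
$$u=\lambda/\sqrt m,\qquad w=\lambda/m,\qquad\nu=\|G\|_{\rm op}^{1/2}.$$
Let $L(B)=\sum_{a,b} B_{ab}\hat h_{ab}$, and for a unit vector $y$ let $L_y(z)=\hat h(y,z)$. The hypotheses, Cauchy–Schwarz over the $m$ rows, and the bound on $\operatorname{tr}\Gamma$ give
$$\|L\|_{\rm op}\le u,\quad\|L\|_{\rm HS}\le\mu+u,\quad\|L_y\|_{\rm op}\le w,\quad\|L_y\|_{\rm HS}\le\nu,\quad\sum_a\|\hat h_{aa}\|^2\le u^2.$$
We now bound each term in Proposition 1.

*First derivative.* We have $\mathbb E\partial_aQ=4(\mathbb E\xi_1^3)\sum_b\langle\hat h_{bb},\hat h_{ab}\rangle$. Pairing with a unit vector and using Cauchy–Schwarz bounds its norm by $Cu\nu$.

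*Second derivative.* We have $\mathbb E\partial_a\partial_bQ=8G_{ab}+4\langle\Psi(I),\hat h_{ab}\rangle$, and $\|\Psi(I)\|\le\mu$ by (2). So the Frobenius norm is at most $8\|G\|_F+4u\mu$, and the operator norm is at most $8\nu^2+4w\mu$.

*Third derivative.* It is linear in $\xi$, so its mean is zero.

*Fourth derivative.* It is the sum of the 24 index permutations of $\mathcal T_{abce}=\langle\hat h_{ab},\hat h_{ce}\rangle$. Up to the symmetries of $\mathcal T$, there are seven partitions. In the table, $y$ and $z$ range over unit vectors.

| Partition | Controlled by | Bound |
|---|---|---|
| $\{1234\}$ | $\lVert L^*L\rVert_{\rm HS}$ | $u(\mu+u)$ |
| $\{12\}\{34\}$ | $\lVert L\rVert_{\rm op}^2$ | $u^2$ |
| $\{1\}\{234\}$ | $\lVert L^*L_y\rVert_{\rm HS}$ | $u\nu$ |
| $\{13\}\{24\}$ | see below | $\nu^2$ |
| $\{1\}\{2\}\{34\}$ | $\lVert L^*\hat h(y,z)\rVert_F$ | $uw$ |
| $\{1\}\{3\}\{24\}$ | $\lVert L_y^*L_z\rVert_{\rm HS}$ | $w\nu$ |
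| $\{1\}\{2\}\{3\}\{4\}$ | $\lVert\hat h(y,z)\rVert^2$ | $w^2$ |

For the fourth row, Cauchy–Schwarz and $\|L_y\|_{\rm HS}\le\nu$ give
$$\sum_{a,b,c,e}\mathcal T_{abce}A_{ac}B_{be}=\sum_{b,c}\Big\langle\sum_aA_{ac}\hat h_{ab},\sum_eB_{be}\hat h_{ce}\Big\rangle\le\nu^2\|A\|_F\|B\|_F.$$

Insert these bounds into Proposition 1 and apply the arithmetic–geometric mean inequality to the mixed terms. This gives
$$\|Q-\mu^2\|_q\le C\big[(\sqrt q\,u+qw)\mu+(\sqrt q\,u+qw)^2+\sqrt q\,\|G\|_F+q\nu^2\big].$$
Here $\sqrt q\,u+qw=\omega_q\lambda$. Since $\|G\|_F=m^{-3/2}\|\Gamma\|_F$ and $\nu^2\le m^{-2}\|\Gamma\|_F$, the last two terms sum to at most $\omega_q\|\Gamma\|_F/m$. ∎
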